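# Smooth Two-Layer Networks Store a Bounded Number of Labels per Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a fully connected two-layer network with $K$ erf, GELU or sine neurons, hidden weights and biases of size at most $R$, and unrestricted output weights cannot fit more than $O(Kd\log R)$ randomly labelled Gaussian points in $\mathbb R^d$, provided $d$ is polynomially large in $K$ and $R$. No margin is assumed. The storage capacity per weight therefore stays bounded as the width grows, as the replica method predicts. The same number of samples gives uniform convergence of the zero-one loss to any constant accuracy. In contrast, with ReLU neurons the capacity per weight is at least of order $\log K$.

## 1 Introduction

The number of random labels that a model can interpolate, known as its storage capacity or interpolation threshold, marks the boundary of the overparametrized regime. It is usually identified with the number of parameters. For a single neuron this is a theorem: the capacity is two labels per weight (Cover, 1965). For two-layer networks with $K$ neurons in dimension $d$, several constructions fit $\Omega(Kd)$ points (Baum, 1988; Bubeck et al., 2020; Madden and Thrampoulidis, 2024).

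Matching upper bounds have been missing. VC theory loses a logarithmic factor for threshold and ReLU neurons (Mitchison and Durbin, 1989; Bartlett et al., 2019). For smooth activations such as erf and GELU it gives only $O(K^4d^2)$ (Karpinski and Macintyre, 1997). The non-rigorous replica method, however, predicts that the capacity per weight of a fully connected network remains finite as $K\to\infty$ (Nishiyama and Ohzeki, 2024).

The closest rigorous result is due to Montanari and Zhou (2022). In the proportional limit, they show that separating $n$ noisily labelled Gaussian points with normalized margin $\kappa$ requires $n\lesssim Kd/\kappa^2$. This bound is vacuous as $\kappa\to0$, and small margins allow new behavior. When their outputs nearly cancel, $K$ smooth neurons with a common direction can approximate any polynomial of degree $K-1$ in that direction. Smooth neurons can thus produce a very intricate decision boundary.

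In this paper, we remove the margin assumption by showing that such cancellation is confined to few directions. Every network has an orthonormal basis in which its decision boundary is resolved, along the $j$-th direction, at a scale polynomial in $j/K$. Describing these directions to the required accuracy takes about $d\sum_{j\le K}\log(2K/j)=O(Kd)$ bits. To our knowledge, this gives the first margin-free upper bound of the optimal order for these networks. We also show that the conclusion fails for ReLU, so it cannot follow from Lipschitz continuity of the activation alone.

## 2 Related Work

**Committee machines.** The replica analysis of two-layer networks goes back to Barkai et al. (1992), among others. For treelike networks, whose neurons read disjoint inputs, Baldassi et al. (2019) and Zavatone-Veth and Pehlevan (2021) predict a finite capacity at infinite width for ReLU and smooth activations. Neurons cannot cancel in that architecture. Nishiyama and Ohzeki (2024) treat the fully connected model with normalized hidden weights and fixed output weights, which is a subclass of ours.

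**Exact asymptotics.** Recent work gives a formula for the free energy of the spherical perceptron (OpenAI, 2026) and an asymptotic matrix version of Gordon's inequality (arXiv:2612.20278). Our question is of a different kind: it asks for a bound that is uniform over the width and over all output weights.

**Uniform convergence for Gaussian data.** Zhou et al. (2023) study networks whose neurons share one direction. They handle the low-dimensional link function by VC theory, and pay for the ambient dimension only through its Lipschitz constant. Appendix E uses the same division. Lemma 6 there is an anisotropic analogue of the Wasserstein bounds of Montanari and Zhou (2022).

**Anti-concentration.** Kane (2014) and Kelley and Meka (2022) show that a low-degree polynomial is rarely small relative to its derivatives. Applied directly to polynomials of degree $K$, this would cost a factor $\log K$. We first reduce the degree in most directions, using a regularized form of the radial isotropic position of Barthe (1998) and Forster (2002).

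## 3 Problem Formulation

Fix a width $K\ge1$ and a radius $R\ge2$. Let $\mathcal F_d$ be the class of functions on $\mathbb R^d$ of the form
$$f(x)=a_0+\sum_{k=1}^K a_k\,\sigma(\langle w_k,x\rangle+b_k),\qquad \|w_k\|\le R,\quad |b_k|\le R,\quad a\in\mathbb R^{K+1}.$$
The associated classifier is $\operatorname{sign}f$, with $\operatorname{sign}0=1$. We make two assumptions.

**(A)** *Gaussian inputs:* $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,I_d)$.

**(B)** *Smooth activation:* $\sigma:\mathbb R\to\mathbb R$, and $\sigma''$ is a finite sum of terms $P(t)e^{-\beta t^2+\lambda t}$, where $P$ is a complex polynomial, $\beta\ge0$ and $\lambda\in\mathbb C$.

Assumption (B) covers erf, GELU, sine, the Gaussian bump, the exponential and all polynomials. It does not cover tanh. An affine change of variables extends (A) to any Gaussian distribution. In that case $R$ bounds the mean and the standard deviation of each pre-activation.

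*Random labels* are uniform signs $y_1,\dots,y_n$, independent of each other and of the inputs. A network *interpolates* them if $y_if(x_i)>0$ for all $i$. The *capacity* $\alpha_\sigma(K,R)$ is the supremum of those $\alpha$ for which $\lfloor\alpha Kd\rfloor$ random labels can be interpolated with probability tending to one as $d\to\infty$.

Throughout, $C$ and $c$ are positive constants that depend only on $\sigma$ and may change from line to line.

## 4 Uniform Convergence without a Margin

Our main result bounds the Rademacher complexity of the classifiers themselves.

**Theorem 1.** *Assume (A) and (B). For all $d,K,n\ge1$, $R\ge2$ and $\epsilon\in(0,1/2]$, random labels satisfy*
$$\mathbb E\sup_{f\in\mathcal F_d}\frac1n\sum_{i=1}^n y_i\operatorname{sign}f(x_i)\ \le\ \epsilon+C\sqrt{\frac{Kd\log(R/\epsilon)+(KR/\epsilon)^C}{n}}.$$

The first term under the square root pays for the hidden directions. Its logarithm involves neither $K$ nor $d$. The second term pays for the $K$-dimensional link function, and it does not depend on $d$. The output weights and the margin do not appear.

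## 5 Applications

### 5.1 Storage Capacity

**Corollary 1.** *Assume (A) and (B). If $d\ge(KR)^C$ and $n\ge CKd\log R$, then with probability at least $1-e^{-cn}$ every $f\in\mathcal F_d$ misclassifies at least $49\%$ of the random labels. In particular, $\sup_K\alpha_\sigma(K,R)\le C\log R$. For erf and GELU, and for every $K$,*
$$\tfrac17\ \le\ \alpha_\sigma(K,R)\ \le\ C\log R.$$

This proves the predicted finiteness of the capacity for every activation satisfying (B). It also allows trained output weights, and a width that grows as a small power of $d$. The lower bound is known in essence (Madden and Thrampoulidis, 2024). We include a short proof that respects the constraint on the weights.

### 5.2 Agnostic Learning

**Corollary 2.** *Assume (B). Let $(x_i,y_i)$ be i.i.d. from any distribution on $\mathbb R^d\times\{\pm1\}$ whose first marginal is $\mathcal N(0,I_d)$. Let $\epsilon\in(0,1/2]$, $\delta\in(0,1)$ and*
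$$n\ge C\epsilon^{-2}\big(Kd\log(R/\epsilon)+\log(2/\delta)\big)+(KR/\epsilon)^C.$$
*With probability at least $1-\delta$, the training and test errors of $\operatorname{sign}f$ differ by at most $\epsilon$ for all $f\in\mathcal F_d$.*

The guarantee is uniform, so it applies to the output of any training algorithm that stays in $\mathcal F_d$.

## 6 Geometry of the Decision Boundary

A network depends on at most $K$ directions, so its geometry can be studied in $\mathbb R^K$. Theorem 1 rests on the following fact: every network has a margin in input space at most points, if distance is measured in a suitable norm.

**Theorem 2.** *Assume (B). Let $\epsilon\in(0,1/2]$ and*
$$B=\operatorname{diag}(B_1,\dots,B_K),\qquad B_j=\Big(\frac{KR}{\epsilon j}\Big)^{C}.$$
*For every $F\in\mathcal F_K$ there is an orthonormal basis of $\mathbb R^K$ in which, with probability at least $1-\epsilon$ over $z\sim\mathcal N(0,I_K)$,*
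$$|F(z+v)-F(z)|\le\tfrac12|F(z)|\quad\text{for all $v$ with }\|Bv\|\le1.\tag{1}$$

The entry $B_1$ is polynomial in $K$. Nevertheless, since $K^K/K!\le e^K$,
$$\log\det B\le CK\log(R/\epsilon).\tag{2}$$

The proof works one scale at a time. For each $m$, we shrink about $K/m$ directions so that the hidden weights become well spread. The neurons then fall into clusters of size at most $2m$, and the high-order derivatives of different clusters are nearly orthogonal. At high order, cancellation can therefore occur only within a cluster, where its extent is controlled by $m$. In the remaining directions, $F$ behaves like a polynomial of degree $(mR/\epsilon)^C$. Combining all dyadic $m$ gives the profile $B_j$.

## 7 On ReLU and Large Weights

Neither smoothness nor the bound on the hidden weights can simply be dropped.

**Theorem 3.** *Assume (A). There are absolute constants $c,K_0>0$ such that, for $K\ge K_0$ and $n=\lfloor cKd\log K\rfloor$ random labels, the following hold with probability tending to one as $d\to\infty$.*

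*(i) For ReLU and any $R\ge2$, some $f\in\mathcal F_d$ interpolates. Hence $\alpha_{\rm ReLU}(K,R)\ge c\log K$.*

*(ii) For erf or GELU and $R=K^3$, some $f\in\mathcal F_d$ misclassifies at most $6K^{-1/10}n$ points.*

By (i) and Corollary 1, at a fixed radius the ratio between the capacities of ReLU and GELU is unbounded. By (ii), the factor $\log R$ in Theorem 1 cannot be replaced by $o(\log R)$. The construction uses biases and unequal output weights, so it does not settle the ReLU model with fixed output weights.

## 8 Conclusion

For erf and GELU networks with bounded hidden weights, the interpolation threshold on high-dimensional Gaussian data is proportional to the number of parameters. The reason is that cancellation between neurons can make the decision boundary intricate in only a few directions. We have not determined the constant in the capacity, and we do not cover widths comparable to $d$. Extending the result to tanh would require, among other changes, a substitute for the growth estimate in Appendix C.

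## A Organization of the Appendices

Appendix B collects standard tools. Appendix C bounds the cancellation among a small number of neurons. Appendix D proves Theorem 2. Appendix E deduces Theorem 1 and its corollaries, and Appendix F proves Theorem 3.

## B Preliminaries

Tensors carry the Hilbert–Schmidt norm. Unless stated otherwise, expectations and probabilities refer to a standard Gaussian $z$. Since $R\ge2$, constant factors can be absorbed into exponents such as the one in $(mR/\epsilon)^C$.

We use the Gaussian Poincaré and concentration inequalities, McDiarmid's inequality and Dudley's bound in their standard forms (see, e.g., Vershynin, 2018). We also use the following facts.

**Hermite expansions.** Suppose that each derivative of $u$ grows at most exponentially, as is the case for all our networks. Let $\hat u_\alpha$ be its coefficients in the orthonormal Hermite basis. For a set $I$ of coordinates,
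$$\frac{\mathbb E(\partial^\beta u)^2}{\beta!}=\sum_\alpha\binom\alpha\beta\hat u_\alpha^2,\qquad
\frac{\mathbb E\|\nabla_I^ru\|^2}{r!}=\sum_\alpha\binom{|\alpha_I|}{r}\hat u_\alpha^2,\qquad
\frac{\|\mathbb E\nabla^ru\|^2}{r!}=\sum_{|\alpha|=r}\hat u_\alpha^2.\tag{3}$$

**Anti-concentration** (Carbery and Wright, 2001). A real polynomial $P$ of degree at most $r$ satisfies $\Pr\big(|P|<\kappa(\mathbb EP^2)^{1/2}\big)\le Cr\kappa^{1/r}$.

**Cartan's estimate** (Levin, 1996, Lecture 11). Let $f$ be entire, with $|f|\le e^M|f(0)|$ on $|t|\le2e\rho$, and let $\eta\in(0,1)$. Then $|f(t)|\ge(\eta/C)^M|f(0)|$ on $|t|\le\rho$, outside a family of discs whose radii sum to at most $\eta\rho$.

**Polynomially parametrized classes** (the bounds of Warren and Haussler; Anthony and Bartlett, 1999, Chapters 8 and 18). Let the functions $u_\theta$, indexed by a subset of $\mathbb R^p$, take values in $[-L,L]$. Suppose that $u_\theta(z)$ is a polynomial of degree at most $t$ in $\theta$ for each $z$. For any probability measure and $\eta\le L$, an $\eta$-separated subset in $L^1$ has log-cardinality at most $Cp\log(2t)\log(2L/\eta)$.

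The next lemma is due to Kane (2014) and Kelley and Meka (2022). We give the proof in the vector-valued form that we need.

**Lemma 1.** *Let $G$ be a vector-valued polynomial of degree at most $t$, where $t\ge1$. With probability at least $1-\epsilon$, we have $\|\nabla^sG(z)\|\le(Ct^3/\epsilon)^s\|G(z)\|$ for all $s\ge0$.*

*Proof.* First let $p$ be a scalar polynomial of degree at most $t$, and let $z'$ be an independent copy of $z$. For $T(\theta)=p(z\cos\theta+z'\sin\theta)$, the law of $(T(\theta),T'(\theta))$ does not depend on $\theta$. Write $T(\theta)=e^{-it\theta}Q(e^{i\theta})$ with $\deg Q\le2t$. Unless $T\equiv0$,
$$|T'/T|\le t+2t/\operatorname{dist}(e^{i\theta},\{Q=0\}).$$
Averaging over $\theta$ gives $\Pr(|\langle\nabla p(z),z'\rangle|>\lambda|p(z)|)\le Ct^2/\lambda$.

Now take $p=\langle G,\xi\rangle$, with $\xi$ an independent standard Gaussian vector, and condition on $z$. By the Paley–Zygmund inequality, $|\langle\nabla p,z'\rangle|\ge\|\nabla G\|/2$ with probability at least $1/16$. Also $|p|\le6\|G\|$ with probability at least $35/36$. Hence $\Pr(\|\nabla G\|>12\lambda\|G\|)\le Ct^2/\lambda$. Apply this to $G,\nabla G,\dots,\nabla^{t-1}G$ and take a union bound. ∎

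## C Networks with Few Neurons

The bounds in this appendix do not depend on the coefficients of the neurons. The use of Wronskians follows Voorhoeve et al. (1975).

**Lemma 2.** *Let $f$ be entire, with $f''$ in the span of $N\ge1$ functions $t^ie^{q(t)}$, where $i<N$ and $\deg q\le2$. Let $T,\Lambda_0,\Lambda\ge0$. Suppose each $q$ satisfies $|q'|\le\Lambda_0$ on the unit disc, and $\operatorname{Re}q'\le\Lambda$ within distance $1$ of $[0,T]$. Then*
$$|f(T)|\le\exp\big(CN^3(1+T)+CN\Lambda_0+\Lambda T\big)\max_{|t|\le1}|f(t)|.$$

*Proof.* Choose a basis $e_1,\dots,e_{N'}$ of the span among the given functions, with exponents $q_1,\dots,q_{N'}$. The Wronskian of $e_1,\dots,e_j$ is $Q_je^{q_1+\dots+q_j}$, where $Q_j$ is a nonzero polynomial of degree at most $2N^2$. Put $Q_0=1$ and
$$\ell_j=q_j'+Q_j'/Q_j-Q_{j-1}'/Q_{j-1}.$$
By the Frobenius factorization, $(\partial-\ell_{N'})\cdots(\partial-\ell_1)$ annihilates the span.

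Set $\ell_{-1}=\ell_0=0$, $u_{-2}=f$ and $u_j=u_{j-1}'-\ell_ju_{j-1}$. Then $u_0=f''$ and $u_{N'}=0$. So $U=(u_{-2},\dots,u_{N'-1})$ solves the system $u_{j-1}'=\ell_ju_{j-1}+u_j$.

Let $S(t)=\sum_\omega|t-\omega|^{-1}$, where $\omega$ runs over the roots of all the $Q_j$ with multiplicity. There are at most $2N^3$ terms, and $|\ell_j-q_j'|\le S$ for $j\ge1$. Take $|t|\le1/2$ such that the horizontal line through $t$ avoids the roots. Gronwall's inequality gives
$$\log\|U(t+T)\|\le\log\|U(t)\|+\int_0^T\big(1+\Lambda+S(t+s)\big)\,ds.\tag{4}$$

On the disc of radius $\rho=1/(2+2S(t))$ about $t$, we have $S\le2S(t)$. Apply Cauchy's estimate at most $N+1$ times, shrinking the radius by $\rho/(N+1)$ each time. This gives
$$\|U(t)\|\le\sqrt{N+2}\,\big((N+1)/\rho+\Lambda_0+2S(t)\big)^{N+1}\max_{|t'|\le1}|f(t')|.$$

Now average (4) over $t$ uniform in the disc $|t|\le1/2$. For every $\omega$, the average of $|t-\omega|^{-1}$ is at most $4$, so the average of $S(t+s)$ is at most $8N^3$. Jensen's inequality then bounds the average of $\log\|U(t)\|$. Since $\log|f|$ is subharmonic, the average of the left side of (4) is at least $\log|f(T)|$. ∎

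**Lemma 3.** *Let $m\ge1$, $r\ge0$ and $\epsilon\in(0,1/2]$. On $\mathbb R^m$, let*
$$h(z)=c_0+\sum_{k=1}^mc_k\,\sigma^{(r)}(\langle w_k,z\rangle+b_k),\qquad\|w_k\|,|b_k|\le R,$$
*with real $c_k$. Let $\|h\|_*$ be the maximum modulus of its entire extension on the unit ball of $\mathbb C^m$. With $D=(m(r+1)R/\epsilon)^C$:*

*(i) $|h(x+iy)|\le e^{D(1+\|x\|+\|y\|^2)}\|h\|_*$ for all real $x,y$;*

*(ii) $\mathbb E\|\nabla^sh\|^2\le e^DD^ss!\,\|h\|_*^2$ for all $s\ge0$;*

*(iii) $\Pr(|h|<e^{-D}\|h\|_*)\le\epsilon$.*

*Proof.* (i) For a unit vector $\theta\in\mathbb C^m$, the restriction $t\mapsto h(z_0+t\theta)$ has the form in Lemma 2, with $N\le Cm(r+1)$ and
$$q'(t)=-2\beta s(st+u)+\lambda s,\qquad s=\langle w_k,\theta\rangle,\quad u=\langle w_k,z_0\rangle+b_k.$$
First take $z_0=0$. Then $\Lambda_0\le CR^2$ and $\Lambda\le CR^2(1+T)$. Hence $|h(z)|\le e^{D_0(1+\|z\|^2)}\|h\|_*$ on $\mathbb C^m$, with $D_0=(m(r+1)R)^C$.

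Next take $z_0=iy$, $\theta=x/\|x\|$ and $T=\|x\|$. Now $s$ is real and $\operatorname{Re}u=b_k$. Since $\beta\ge0$, we may take $\Lambda=CR^2$ and $\Lambda_0=CR^2(1+\|y\|)$. The unit disc maps into the ball of radius $1+\|y\|$, where the first bound applies. This proves (i) with some $D_1=(m(r+1)R)^C$ in place of $D$.

(ii) Let $\zeta$ be an independent standard complex Gaussian vector, and let $\kappa^2=1/(4D_1)$. Orthogonality of the monomials in $\zeta$, followed by (i), gives
$$\sum_s\frac{\kappa^{2s}}{s!}\mathbb E\|\nabla^sh\|^2=\mathbb E|h(z+\kappa\zeta)|^2\le2^me^{2D_1+8D_1^2}\|h\|_*^2.$$
Here we used $2D_1\|x\|\le\|x\|^2/8+8D_1^2$. We also used that the real and imaginary parts are independent, with coordinate variances at most $2$ and $1/(8D_1)$ respectively.

(iii) Let $x+iy$ attain $\|h\|_*$. If $y\ne0$, apply Cartan's estimate to $t\mapsto h(x+iy+ty/\|y\|)$, with $\rho=2$ and $\eta=1/4$. The exceptional discs cannot cover the segment $[-1,1]-i\|y\|$. So in either case there is a real $z_0$ with $\|z_0\|\le2$ and $|h(z_0)|\ge e^{-CD_1}\|h\|_*$.

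Write a sample from $\mathcal N(z_0,I_m)$ as $z_0+\varrho\theta$. The radius $\varrho$ is independent of the unit vector $\theta$, and its density is bounded by an absolute constant. Put $\epsilon'=e^{-4}\epsilon^2$. Apply Cartan's estimate along each direction $\theta$, with
$$\rho=\sqrt{2m/\epsilon'},\qquad\eta=c\epsilon'/\rho,\qquad M=CD_1\rho^2.$$
The radius exceeds $\rho$, or falls in an exceptional disc, with probability at most $\epsilon'$. So the event in (iii) has probability at most $\epsilon'$ under $\mathcal N(z_0,I_m)$. By Cauchy–Schwarz, its standard Gaussian probability is at most $(e^{\|z_0\|^2}\epsilon')^{1/2}\le\epsilon$. ∎

## D Proof of Theorem 2

### D.1 Splitting the Neurons into Clusters

**Lemma 4.** *Let $w_1,\dots,w_K\in\mathbb R^K$ and $m\ge2$. There is a matrix $0\preceq A\preceq I$ with $\operatorname{Tr}(I-A)\le K/m$ such that the unit vectors $p_k=A^{1/2}w_k/\|A^{1/2}w_k\|$, defined when $Aw_k\ne0$, satisfy $\sum_kp_kp_k^T\preceq mI$.*

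*Proof.* Suppose first that the $w_k$ are linearly independent. Let $\lambda>0$ be the least eigenvalue of their Gram matrix. The function
$$\tau\mapsto\log\det\Big(I+\sum_ke^{\tau_k}w_kw_k^T\Big)-\frac1m\sum_k\tau_k$$
is at least $\sum_k[\log(1+\lambda e^{\tau_k})-\tau_k/m]$, so it attains its minimum. At a minimizer, put $A=(I+\sum_ke^{\tau_k}w_kw_k^T)^{-1}$. Stationarity says that $e^{\tau_k}w_k^TAw_k=1/m$ for each $k$. Therefore
$$\frac1m\sum_kp_kp_k^T=A^{1/2}(A^{-1}-I)A^{1/2}=I-A,$$
which gives both claims.

In general, approximate the $w_k$ by linearly independent vectors, and pass to a subsequence along which $A$ converges. If $Aw_k\ne0$ in the limit, then $p_k$ converges as well. ∎

**Lemma 5.** *Let $m\ge2$ be an integer, and let unit vectors $p_k$ satisfy $\sum_kp_kp_k^T\preceq mI$. The indices can be partitioned into clusters $S$ of size at most $2m$ with the following property. For every $r\ge r_0:=C_0m^5$, where $C_0$ is an absolute integer, and all real $c_k$, the tensors $T_S=\sum_{k\in S}c_kp_k^{\otimes r}$ satisfy*
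$$\tfrac12\sum_S\|T_S\|^2\le\Big\|\sum_ST_S\Big\|^2\le\tfrac32\sum_S\|T_S\|^2.$$

*Proof.* Join two indices if their lines make an angle of at most $\pi/(8m)$, and take connected components. A component with more than $2m$ elements would contain $2m+1$ lines within angle $\pi/4$ of some $p_l$. Then $\sum_k\langle p_k,p_l\rangle^2>m$, a contradiction.

For clusters $S\ne S'$, let $\rho_{SS'}=\max_{k\in S,\,l\in S'}|\langle p_k,p_l\rangle|$. Then
$$\rho_{SS'}\le e^{-1/(16m^2)},\qquad\sum_{S'\ne S}\rho_{SS'}^2\le2m^2.\tag{5}$$
Write $r=2s+\nu$ with $\nu\in\{0,1\}$, and set $T_S^{(j)}=\sum_{k\in S}c_kp_k^{\otimes(2j+\nu)}$.

*The lower-order tensors are controlled by $T_S$.* Let $\Pi$ be the projection onto the span of the cluster, of rank $q\le2m$. For $j\le s$, let $Y$ be the symmetrization of $\Pi^{\otimes i}$, where $i=s-j$. Contracting $T_S$ with $Y$ gives $T_S^{(j)}$. For $g\sim\mathcal N(0,\Pi)$ we have $Y=\mathbb Eg^{\otimes2i}/(2i-1)!!$. Hence
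$$\|Y\|^2=\langle Y,\Pi^{\otimes i}\rangle=\prod_{l=0}^{i-1}\frac{q+2l}{1+2l}\le\binom{q+2i-1}{2i}\le(r+1)^{2m}.$$
It follows that $\|T_S^{(j)}\|\le(r+1)^m\|T_S\|$.

*The inner products decay with the order.* The sequence $\phi_j=\langle T_S^{(j)},T_{S'}^{(j)}\rangle$ is a linear combination of $J\le4m^2$ geometric sequences, with distinct ratios $x_1,\dots,x_J\in[0,\rho_{SS'}^2]$. Interpolate $x^s$ at these nodes by Newton's formula. The divided difference of order $i$ is at most $\binom si\rho_{SS'}^{2(s-i)}$. The coefficients of $\prod_{l\le i}(x-x_l)$ have $\ell_1$ norm at most $2^i$. Thus
$$|\phi_s|\le(2s)^J\rho_{SS'}^{2s-2J}\max_{j<J}|\phi_j|.$$

Combining the two estimates,
$$|\langle T_S,T_{S'}\rangle|\le(r+1)^{6m^2}\rho_{SS'}^{\,r-1-8m^2}\,\|T_S\|\,\|T_{S'}\|.$$
By (5), the coefficients on the right sum over $S'\ne S$ to at most
$$2m^2(r+1)^{6m^2}e^{-(r-3-8m^2)/(16m^2)}.$$
This is at most $1/2$ for $r\ge C_0m^5$. The claim follows from $2ab\le a^2+b^2$. ∎

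### D.2 One Scale

Fix $F\in\mathcal F_K$ and $\epsilon\in(0,1/2]$, and let
$$\mu=\sup\{s:\Pr(|F|<s)\le\epsilon\}.$$
Then $\Pr(|F|<\mu)\le\epsilon$. We compare derivatives with this quantile because $\mathbb EF^2$ may be dominated by rare events.

**Proposition 1.** *For each integer $m\ge2$ there is a subspace $V$ of codimension at most $2K/m$ such that, with $D=(mR/\epsilon)^C$, the derivatives along $V$ satisfy*
$$\mathbb E\|\nabla_V^rF\|^2\le D^rr!\,\mu^2\qquad\text{for all }r\ge D.$$

*Proof.* Take $A$ from Lemma 4, and take the clusters and $r_0$ from Lemma 5. Write $\nabla_A=A^{1/2}\nabla$, and let $F_S$ be the part of $F$ formed by the neurons in $S$. For $r\ge1$,
$$\nabla_A^rF=\sum_S\nabla_A^rF_S,\qquad\nabla_A^rF_S(z)\in\operatorname{span}\{p_k^{\otimes r}:k\in S\}.$$
Below, $D_1$ and $D_2$ are at most $(mR/\epsilon)^C$.

*Step 1: bounds on the derivatives.* Each entry $h$ of each tensor $\nabla_A^{r_0}F_S$ is a function as in Lemma 3, on a subspace of dimension $|S|\le2m$. Let $H^2=\sum_{S,h}\|h\|_*^2$. Apply Lemma 3 with $\epsilon/8$, and call its constant $D_1$. Part (ii), Lemma 5 and $A\preceq I$ give
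$$\mathbb E\|\nabla_A^{r_0+s}F\|^2\le2e^{D_1}D_1^ss!\,H^2\qquad(s\ge0).\tag{6}$$

We claim that $\mu\ge e^{-D_2}H$, and may assume $H>0$. By part (iii) and Markov's inequality, with probability at least $1-\epsilon/4$ the entries with $|h(z)|<e^{-D_1}\|h\|_*$ account for at most half of $H^2$. On this event, Lemma 5 gives
$$\|\nabla_A^{r_0}F(z)\|\ge e^{-D_1}H/2.\tag{7}$$

*Step 2: from the derivatives to the quantile.* Set
$$L^2=2e^{D_1}D_1H^2,\qquad\kappa=(c\epsilon/r_0)^{r_0},\qquad\delta=\frac{\kappa\sqrt\epsilon\,e^{-D_1}H}{16L}<1.$$
Write $z=z'+\delta A^{1/2}g$, with independent $z'\sim\mathcal N(0,I-\delta^2A)$ and $g\sim\mathcal N(0,I)$. Given $z'$, let $P$ be the Hermite projection of $g\mapsto F(z)$ onto degrees at most $r_0$. Let $\bar T=\mathbb E[\nabla_A^{r_0}F(z)\mid z']$. By (3), (6) and the Poincaré inequality,
$$\mathbb E(F-P)^2\le\frac{\delta^{2r_0+2}L^2}{r_0!},\qquad
\mathbb E\|\nabla_A^{r_0}F-\bar T\|^2\le\delta^2L^2,\qquad
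\mathbb E[P^2\mid z']\ge\frac{\delta^{2r_0}\|\bar T\|^2}{r_0!}.$$
By Markov's inequality and Carbery–Wright, each of the following fails with probability at most $\epsilon/4$:
$$|F-P|\le\frac{\delta^{r_0}}{\sqrt{r_0!}}\cdot\frac{\kappa e^{-D_1}H}{8},\qquad
\|\nabla_A^{r_0}F-\bar T\|\le\frac{e^{-D_1}H}{8},\qquad
|P|\ge\frac{\kappa\delta^{r_0}\|\bar T\|}{\sqrt{r_0!}}.$$
If these three bounds and (7) hold, then $\|\bar T\|\ge e^{-D_1}H/4$, and
$$|F(z)|\ge\frac{\kappa\delta^{r_0}e^{-D_1}H}{8\sqrt{r_0!}}=:e^{-D_2}H.$$
This happens with probability at least $1-\epsilon$, which proves the claim.

*Step 3: the subspace.* Let $V$ be spanned by the eigenvectors of $A$ with eigenvalue at least $1/2$. Its codimension is at most $2\operatorname{Tr}(I-A)\le2K/m$. The projection onto $V$ is at most $2A$, so $\|\nabla_V^rF\|^2\le2^r\|\nabla_A^rF\|^2$. For $r\ge r_0$, (6) and the claim give
$$\mathbb E\|\nabla_V^rF\|^2\le2^{r+1}e^{D_1+2D_2}D_1^rr!\,\mu^2.$$
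Any $D\ge\max(r_0,\,D_1+2D_2,\,4eD_1)$ now suffices. ∎

### D.3 Combining the Scales

*Choice of basis.* For each $i\ge0$, apply Proposition 1 with $m=2^{i+3}$. We obtain subspaces $V_i$ and constants $D_i\le(2^iR/\epsilon)^C$. We may take the $D_i$ to be integers with $D_i\ge10\cdot2^i/\epsilon$.

The spaces $\sum_{l\ge i}V_l^\perp$ are nested, and have dimension at most $K/2^{i+1}$. Choose an orthonormal basis in which each is spanned by an initial segment. The blocks
$$I_i=\{j:K/2^{i+1}<j\le K/2^i\}$$
partition $\{1,\dots,K\}$, and the basis vectors indexed by $I_i$ lie in $V_i$.

*A polynomial approximation.* By (3) and Proposition 1,
$$\sum_\alpha\binom{|\alpha_{I_i}|}{r}\hat F_\alpha^2\le D_i^r\mu^2\qquad(r\ge D_i).$$
Put $t_i=8D_i^2$. Take $r=uD_i$ for an integer $u\ge1$, and use $\binom Nr\ge(N/r)^r$. This gives
$$\sum_{\alpha:\,|\alpha_{I_i}|\ge ut_i}\hat F_\alpha^2\le8^{-uD_i}\mu^2.\tag{8}$$
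Let $G$ be the sum of those Hermite terms of $F$ with $|\alpha_{I_i}|<t_i$ for all $i$. It is a polynomial of degree less than $t_i$ in block $i$.

*A local norm.* Set $\epsilon_i=2^{-i-1}\epsilon$ and $\delta_i=c\,2^{-i}\epsilon_i/t_i^3$, with $c$ small. Let $\Gamma$ be the diagonal matrix equal to $\delta_i$ on $I_i$. For an entire function $\phi$, define
$$N_\phi(z)^2=\sum_\beta\frac{(\partial^\beta\phi(z))^2}{\beta!}\prod_j\Gamma_{jj}^{2\beta_j}.$$
Apply Cauchy–Schwarz to the Taylor series. For $\|\Gamma^{-1}v\|\le1$ this gives
$$|\phi(z+v)-\phi(z)|\le2\sqrt{N_\phi(z)^2-\phi(z)^2}.\tag{9}$$

*The remainder is small.* By (3),
$$\mathbb EN_\phi^2=\sum_\alpha\hat\phi_\alpha^2\prod_i(1+\delta_i^2)^{|\alpha_{I_i}|}.$$
Group the terms of $F-G$ according to $u=\max_i\lfloor|\alpha_{I_i}|/t_i\rfloor\ge1$. Since $\sum_i\delta_i^2t_i\le1/2$, the product is at most $e^{(u+1)/2}\le e^u$. By (8),
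$$\mathbb EN_{F-G}^2\le\mu^2\sum_{i\ge0}\sum_{u\ge1}e^u8^{-uD_i}\le\epsilon\mu^2/400.$$
Hence $N_{F-G}(z)\le\mu/20$ with probability at least $1-\epsilon$.

*The polynomial is stable.* Define $G_0=G$ and
$$G_{i+1}=\big(\delta_i^s\,\nabla_{I_i}^sG_i/\sqrt{s!}\big)_{s\ge0}.$$
After the last block, this vector has norm $N_G$. Each $G_i$ has degree less than $t_i$ in block $i$. Condition on the other coordinates and apply Lemma 1. With probability at least $1-\epsilon_i$,
$$\|G_{i+1}(z)\|^2\le\exp\big((C\delta_it_i^3/\epsilon_i)^2\big)\|G_i(z)\|^2.$$
For $c$ small, a union bound gives $N_G(z)^2\le1.01\,G(z)^2$ with probability at least $1-\epsilon$.

*Conclusion.* With probability at least $1-3\epsilon$, the last two events hold and $|F(z)|\ge\mu$. Then $|G(z)|\le1.05|F(z)|$. Apply (9) to $G$ and to $F-G$:
$$|F(z+v)-F(z)|\le0.2|G(z)|+0.1\mu\le\tfrac12|F(z)|\qquad(\|\Gamma^{-1}v\|\le1).$$
For $j\in I_i$ we have $2^i\le K/j$, so $1/\delta_i\le(KR/(\epsilon j))^C$. Replacing $\epsilon$ by $\epsilon/3$ proves Theorem 2. ∎

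## E Proof of Theorem 1

Adding coordinates only enlarges the class. We may therefore assume $d\ge K$, since the term $(KR/\epsilon)^C$ absorbs the change. Let $O(d,K)$ be the set of $d\times K$ matrices with orthonormal columns.

**Lemma 6.** *Let $B\succeq2I$ be diagonal. Let $\Phi$ be a finite class of functions $\varphi:\mathbb R^K\times\{\pm1\}\to[-1,1]$ with $|\varphi(z,y)-\varphi(z',y)|\le2\|B(z-z')\|$. Under (A), with random labels,*
$$\mathbb E\sup_{U\in O(d,K),\,\varphi\in\Phi}\Big[\frac1n\sum_i\varphi(U^Tx_i,y_i)-\mathbb E\varphi(z,y)\Big]\le C\sqrt{\frac{d\log\det B+K^2\log(K\|B\|_{\rm op})+\log|\Phi|}{n}}.$$

*Proof.* We cover the variables $\varphi(U^Tx,y)$ in the sub-Gaussian norm. Let $\tau\in(0,1]$. The unit ball of the norm $\Delta\mapsto\|\Delta B\|_{\rm op}$ lies inside the operator-norm ball, and its volume is smaller by the factor $(\det B)^d$. So $O(d,K)$ has a $\tau$-net in this norm of size at most $(3/\tau)^{Kd}(\det B)^d$.

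Let $U_0$ be a net point within $\tau$ of $U$, and let $Q=U_0^TU$. Condition on $(U_0^Tx,y)$. As a function of the remaining Gaussian coordinates, $\varphi(U^Tx,y)$ is Lipschitz with constant
$$2\|(I-U_0U_0^T)UB\|_{\rm op}\le2\tau.$$
By Gaussian concentration, it is within $C\tau$, in the sub-Gaussian norm, of its conditional mean
$$\bar\varphi_Q=\mathbb E_g\,\varphi\big(Q^TU_0^Tx+(I-Q^TQ)^{1/2}g,\ y\big).$$

Suppose $\|Q-Q'\|_{\rm op}\le\eta:=\tau^2/(K\|B\|_{\rm op}^2)$. Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|_{\rm op}\le\|X-Y\|_{\rm op}^{1/2}$. Hence
$$|\bar\varphi_Q-\bar\varphi_{Q'}|\le2\|B\|_{\rm op}\big(\eta\|U_0^Tx\|+\sqrt{2\eta K}\big),$$
which has sub-Gaussian norm at most $C\tau$.

The possible $Q$ split into at most $(5/\eta)^{K^2}$ sets of diameter $\eta$. The covering number at scale $C\tau$ is therefore at most
$$|\Phi|\,(3/\tau)^{Kd}(\det B)^d(5/\eta)^{K^2}.$$
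The diameter is bounded because $|\varphi|\le1$. Dudley's bound and $K\le\log_2\det B$ complete the proof. ∎

Let $D=(KR/\epsilon)^C$ be the constant of Lemma 3 for $m=K$ and $r=0$. Put $\rho=1+\sqrt{K/\epsilon}$, and let $\|\cdot\|_\rho$ be the supremum norm on the real ball of radius $\rho$.

**Lemma 7.** *Every $e^{-D}/4$-separated subset of $\{F\in\mathcal F_K:\|F\|_*=1\}$, in the norm $\|\cdot\|_\rho$, has log-cardinality at most $(KR/\epsilon)^C$.*

*Proof.* Write "poly" for $(KR/\epsilon)^C$. By Lemma 3(i), $|F|\le e^{7D\rho^2}$ on the complex ball of radius $2\rho$. By Cauchy's estimates, the Taylor polynomial $T_F$ of some degree $t\le\text{poly}$ satisfies $\|F-T_F\|_\rho\le e^{-D}/16$. On the ball of radius $\rho$, both $T_F$ and its gradient are bounded by $e^{\rm poly}$.

The Taylor polynomials of a separated set are $e^{-D}/8$-separated in $\|\cdot\|_\rho$. By the gradient bound, they are $e^{-\rm poly}$-separated in $L^1$ of the uniform measure on the ball. Finally,
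$$T_F(z)=\sum_{k\le K}\sum_{s\le t}c_{ks}\langle w_k,z\rangle^s$$
is a polynomial of degree $t+1$ in the $K^2+K(t+1)$ parameters $(w,c)$. The packing bound in Appendix B applies. ∎

*Proof of Theorem 1.* Take $B$ from Theorem 2. Let $\mathcal G$ consist of those $F\in\mathcal F_K$ with $\|F\|_*=1$ for which that theorem holds in the standard basis. Every nonzero $f\in\mathcal F_d$ is a positive multiple of $F(U^Tx)$ for some $F\in\mathcal G$ and $U\in O(d,K)$. The zero network gives the same classifier as the constant $1$. Let $\mathcal G_0$ be a maximal $e^{-D}/4$-separated subset of $\mathcal G$.

For $F_0\in\mathcal G_0$, let $E$ be the set of points $z$ such that $\|z\|\le\rho-1$, $|F_0(z)|\ge e^{-D}$, and (1) holds for $F_0$. By Markov's inequality, Lemma 3(iii) and Theorem 2, $\Pr(E)\ge1-3\epsilon$. Define
$$E_y=\{z\in E:yF_0(z)<0\},\qquad
\varphi(z,y)=\min\Big(1,\ -1+2\inf_{z'\in E_y}\|B(z-z')\|\Big).$$
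Since $\varphi(\cdot,y)=-1$ on $E_y$, we have $\mathbb E\varphi\le1-\Pr(E)\le3\epsilon$.

If $\varphi(z,y)<1$, then $\|z\|\le\rho$, and (1) gives $yF_0(z)\le-e^{-D}/2$. So every $F$ with $\|F-F_0\|_\rho\le e^{-D}/4$ satisfies
$$y\operatorname{sign}F(z)\le\varphi(z,y)\qquad\text{for all }(z,y).$$
Apply Lemma 6 to these functions $\varphi$, using (2) and Lemma 7. Replacing $\epsilon$ by $\epsilon/3$ gives the theorem. ∎

*Proof of Corollary 2.* Given the sample, multiplying Rademacher signs by the labels does not change their law. By symmetrization, each one-sided expected uniform deviation is therefore at most the left side of Theorem 1. Apply that theorem with $\epsilon/4$, followed by McDiarmid's inequality. ∎

*Proof of Corollary 1.* With $\epsilon=1/200$, Theorem 1 bounds the expected maximal correlation by $1/100$. By McDiarmid's inequality, the maximal correlation is at most $1/50$ with probability at least $1-e^{-cn}$. This proves the upper bound.

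For erf and GELU, $\sigma''(1)\ne0$ and $\sigma''$ vanishes at infinity. For $K\ge4$, split $n=\lfloor K/4\rfloor(d-1)$ points into groups of size $d-1$, and consider the linear map
$$(v_k)_k\ \mapsto\ \Big(\sum_k\sigma''(\langle w_k,x_i\rangle+1)\langle v_k,x_i\rangle\Big)_{i\le n}.$$
Almost surely, we can choose $w_k$ orthogonal to the $k$-th group and to no other point. As the $w_k$ are scaled to infinity, the matrix of the map tends to a block-diagonal matrix of rank $n$. Its minors are analytic in $w$. So it also has rank $n$ for some $w_k$ of norm less than $1$, and we can choose $(v_k)$ to produce the labels.

Each summand equals $\partial_s\partial_t\,\sigma(\langle w_k+sv_k,x\rangle+1+t)$ at $s=t=0$. It is thus a limit of combinations of four admissible neurons. Hence $\alpha_\sigma\ge\lfloor K/4\rfloor/K\ge1/7$.

For $K\le3$, one neuron and the constant $a_0$ approximate any linear function on the sample. This fits $d$ points, so $\alpha_\sigma\ge1/3$. ∎

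## F Proof of Theorem 3

We fit most labels with a decision list of thin slabs. The argument combines the second moment method with concentration, as in Frieze (1990).

*The decision list.* Let $M=\lfloor K/9\rfloor$ be large, and choose $c$ so that $n\le Md\log M/80$. Set
$$\eta=M^{-1/8},\qquad\tau=M^{-1/5},\qquad M_0=\lceil\sqrt M\rceil,\qquad p_k=\frac1{M+M_0-k}\quad(k\le M).$$
Write $x=(\xi_1,\dots,\xi_M,x')$. Define $\delta_k$ by $\Pr(|\xi_k|\le\delta_k)=p_k$, so that $\delta_k\le2p_k$. Let $\chi_k(t)=\operatorname{sign}(t)\mathbf 1\{|t|\le\delta_k\}$.

For $v=(v_1,\dots,v_M)$, with each $v_k$ in the unit ball of $\mathbb R^{d-M}$, put $s_k=\eta\langle v_k,x'\rangle$ and $z_k=\xi_k+s_k$. Let $g_v(x)$ be the first nonzero value among the $\chi_k(z_k)$, or zero if there is none.

Given $x'$, the slabs are entered independently, with probabilities between $p_ke^{-s_k^2/2}$ and $p_k$. Call $x'$ *typical* for $v$ if $\sum_kp_ks_k^2\le1$. By Markov's inequality, this fails with probability at most $\eta^2\log M$. For typical $x'$, the probability of reaching slab $k$ is at most
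$$q_k:=\exp\Big(\tfrac12-\sum_{j<k}p_j\Big)\le\frac{2(M+M_0-k+1)}{M}.$$
In particular, $q_kp_k\le4/M$ and $q_{M+1}\le4M^{-1/2}$.

*Correlations.* Fix $v,v'$ and an $x'$ that is typical for both. Split $\mathbb E[g_vg_{v'}\mid x']$ according to the first $k$ at which either list stops.

- If $|s_k-s_k'|\le2\delta_k$, the $k$-th term is at most $2q_kp_k\le8/M$.
- Otherwise only one list can stop at $k$, and the output of the other depends only on later coordinates. Since $|\mathbb E\chi_k(\xi_k+s)|\le\delta_k^2$ for every $s$, the term is at most $2q_k\delta_k^2\le32M^{-3/2}$.

If $\|v_k-v_k'\|\ge\eta$, the first case has probability at most $4M^{-1/4}$.

Let $\tilde g_v$ equal $g_v$, except that it is zero when some $z_k$ is within $M^{-2}$ of $\{0,\pm\delta_k\}$. This event has probability at most $3/M$. For large $M$, we obtain
$$\Pr(\tilde g_v=0)\le\tau,\qquad
\mathbb E\tilde g_v\tilde g_{v'}\le\tau+\frac8M\,\#\{k:\|v_k-v_k'\|<\eta\}.$$

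*Second moment.* Draw the $v_k$ independently and uniformly from the unit ball, and set
$$Z=\mathbb E_v\Big[\mathbf 1\big\{\#\{i:\tilde g_v(x_i)=0\}\le2\tau n\big\}\prod_i\big(1+y_i\tilde g_v(x_i)\big)\Big].$$
Markov's inequality gives $\mathbb EZ\ge1/2$. For large $d$,
$$\mathbb EZ^2\le\mathbb E_{v,v'}\big(1+\mathbb E\tilde g_v\tilde g_{v'}\big)^n\le e^{\tau n}\big(1+\eta^{d-M}e^{8n/M}\big)^M\le2e^{\tau n}.$$
Let $Y=\min_v\#\{i:\tilde g_v(x_i)\ne y_i\}$. Then
$$\Pr(Y\le2\tau n)\ge\Pr(Z>0)\ge e^{-\tau n}/8.$$
Changing one sample changes $Y$ by at most one. McDiarmid's inequality therefore gives first $\mathbb EY\le3\sqrt\tau\,n$, and then $Y\le4\sqrt\tau\,n\le6K^{-1/10}n$ with probability tending to one.

*Realization by a network.* Wherever $\tilde g_v\ne0$, the sum $\sum_k3^{-k}\chi_k(z_k)$ has the sign of $\tilde g_v$ and modulus at least $3^{-M}/2$. Each $\chi_k$ is a combination of three step functions.

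Replace each step $\mathbf 1\{t>0\}$ by $S(M^3t)$. Here $S=(1+\operatorname{erf})/2$ for erf, and $S(t)=\sigma(t+1)-\sigma(t)$ for GELU and ReLU. For $|t|\ge M^{-2}$ the error is at most $e^{-M^2/4}$, so the signs are preserved. The network has at most $6M$ neurons, with weights and biases bounded by $K^3$. This proves (ii).

For ReLU, we correct the remaining points as in Baum (1988). For large $M$ there are at most $Md/2$ of them. They split into at most $M$ groups, each with a common label and at most $d-1$ points. For each group, choose a unit vector $w$ orthogonal to it and to no other sample point. Add a large multiple, with the sign of the label, of
$$\sigma(\langle w,x\rangle+\delta)-2\sigma(\langle w,x\rangle)+\sigma(\langle w,x\rangle-\delta).$$
For small $\delta>0$, this function is positive on the group and vanishes at every other sample point. The total width is at most $9M\le K$. By homogeneity of ReLU, all hidden weights and biases can be rescaled to size at most $R$. This proves (i). ∎
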